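# Nonparametric matrix regression in polynomial time: near-minimax rates for halfspace level sets under log-concave designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression of a bounded response on a matrix-valued predictor when every level set of the regression function is a halfspace. The coefficient matrix is low-rank or sparse and may change with the level. Lee, Li, Zhang and Wang introduced this matrix model and analyzed the global minimizers of a series of nonconvex programs. We give a polynomial-time estimator whose $L_1$ error is $(V/n)^{1/3}$, up to logarithms, under every unknown log-concave design with well-conditioned covariance. Here $V=r(d_1+d_2)$ for rank $r$, and $V=s$ for $s$ nonzero entries. No smoothness or margin condition is imposed. A lower bound shows that this rate is minimax over the same class of designs, up to logarithms. For unrestricted designs, statistical query algorithms need superpolynomial resources even at rank one. The estimator alternates between calibrated forecasting and convex classification of its own predictions.

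*Keywords:* level sets, trace regression, computational efficiency, minimax rates, calibration, log-concavity

## 1 Introduction

The features of a brain network that separate low from moderate risk need not be those that separate moderate from high risk. Lee, Li, Zhang and Wang [15] capture this by letting each level set of the regression function $\mu$ have its own linear boundary. They estimate the level sets by weighted classification and then aggregate them. In their typical regularity case, the error has exponent $1/3$ in the sample size.

That guarantee concerns global minimizers of nonconvex objectives, and their ADMM algorithm is not shown to find them. The difficulty is substantial. Suppose we know only that one level set, the Bayes classifier, is a halfspace. Then statistical query algorithms need quasi-polynomial resources to approach the Bayes risk, even for Gaussian predictors [7]. We show that, under log-concave designs, the levels become tractable when they are learned together.

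### 1.1 Our contributions

First, we construct a polynomial-time estimator for low-rank or sparse halfspace level sets. Under any well-conditioned log-concave design,

$$\mathbb E|\hat\mu(X)-\mu(X)|\le \operatorname{polylog}(nd_1d_2)\,(V/n)^{1/3}.$$

The function may have jumps, flat regions and very unbalanced level sets. We use neither the regularity condition nor the surrogate approximation assumption of [15].

Second, we prove a minimax lower bound over these unknown designs that matches up to logarithms. Polynomial running time therefore costs at most logarithmic factors in the low-rank model and in the sparse model. Simultaneous low rank and sparsity is discussed in Section 6.

Third, we show that some restriction on the design is needed. Without one, no efficient statistical query algorithm exists, even when every level has rank one.

### 1.2 Related work

#### 1.2.1 Level sets and binary quantiles

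The closest work is [15]. In vector form, the model also arises in binary quantile regression. There the standard estimators optimize the maximum score criterion or a nonconvex smoothing of it [17, 21]. We know of no earlier polynomial-time estimator attaining the minimax rate in this model.

#### 1.2.2 Index models

Parallel level sets give the monotone single index model. Efficient methods include the Isotron [13] and sparse variants [5], and least squares attains the cube-root rate [2]. The curved index models of [14, 23] allow changing directions. They require a smooth curve and conditions linking it to the design.

#### 1.2.3 Noisy halfspaces

Our classification step adapts the localized hinge minimization of [1], which was developed for sparse coefficients in [24]. Zheng [25] recently gave a constant-factor agnostic learner for affine halfspaces under log-concave laws. We need a sample size nearly linear in $V$, and we prove the version we use.

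#### 1.2.4 Calibration

Multicalibration was introduced in [12]. Globus-Harris et al. [11] characterize when it implies Bayes optimality. Our forecasting step is defensive forecasting [22] with a matrix exponential potential; related constructions appear in [9, 18]. The new ingredients are the geometry in Section 3 and the contraction between forecasting and classification in Section 5.

### 1.3 Notation and organization

Write $D=d_1d_2\ge2$, $d=\max(d_1,d_2)$, and $\bar a=\min(a,1-a)$. The *slope* of an affine function $k(X)=\langle B,X\rangle+b$ is $B$. Put $\|k\|^2=\mathbb Ek(X)^2$ and $\|k\|_R^2=\mathbb E[k(X)^2\mid X\in R]$. Set

$$\varepsilon=(V/n)^{1/3},\qquad L=C_0\log(nD),$$

where $C_0$ is a large constant depending on $\kappa$ in Assumption 1. The letters $c,C$ denote absolute constants, and $x\lesssim x'$ means $x\le L^Cx'$. An event is *negligible* if its probability is at most $(nD)^{-K}$, where $K$ can be made arbitrarily large by increasing $C_0$. "With high probability" means outside such an event.

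Section 2 states the problem, Section 3 develops the geometry, and Section 4 gives the algorithms. Section 5 contains the main results. Proofs are in the Appendix.

## 2 The learning problem

We observe $n$ independent copies of $(X,y)\in\mathbb R^{d_1\times d_2}\times[0,1]$ and wish to estimate $\mu(X)=\mathbb E(y\mid X)$. Binary responses are included, and the noise may depend on $X$ arbitrarily.

**Assumption 1** (Design). $X$ has an unknown log-concave density, and $\kappa^{-1}I\preceq\operatorname{Cov}(\operatorname{vec}X)\preceq\kappa I$ for a known constant $\kappa$.

Let $\mathcal X$ be the interior of the support. Let $\mathcal B$ be one of two known families:

- matrices of rank at most $r\le\min(d_1,d_2)$, with $V=r(d_1+d_2)$;
- matrices with at most $s\le D$ nonzero entries, with $V=s$.

**Assumption 2** (Halfspace level sets). For each $\pi\in(0,1)$, the set $S(\pi)=\{\mu>\pi\}$ equals $\{\langle B_\pi,X\rangle+b_\pi>0\}$ up to a null set, for some $B_\pi\in\mathcal B$ and $b_\pi\in\mathbb R$.

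**Example 1** (Single index models). Assumption 2 holds for every monotone function of $\langle B,X\rangle$ with $B\in\mathcal B$, continuous or not.

**Example 2** (Binary regression quantiles). Let $y=\mathbb 1(y^*>0)$, where $y^*$ has a continuous, strictly increasing conditional distribution function. Assumption 2 holds if every conditional quantile of $y^*$ is affine with slope in $\mathcal B$.

**Question.** What is the best error attainable under Assumptions 1 and 2, and can it be attained in polynomial time?

## 3 From calibration to regression

If $\ell$ defines the level set at $p$, then $(\mu-p)\ell\ge0$. Suppose a forecast $p$ has residuals uncorrelated with affine functions, conditionally on its own value. Then $\mathbb E|\mu-p||\ell|=0$, so the forecast equals $\mu$. With finitely many observations, errors can remain where $|\ell|$ is small. We need to control how much probability lies there.

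### 3.1 A chain of halfspaces

Let $\pi_i=i/n$ and $v_i=\mathbb P(\mu\le\pi_i)$ for $1\le i<n$. Define $g(t)=n^{-1}\#\{i:v_i<t\}$.

**Proposition 1** (Representation). *Under Assumptions 1 and 2, there are nonconstant affine functions $(\ell_a)_{0<a<1}$ with the following properties.*

1. *On $\mathcal X$, $\ell_a$ is nonincreasing in $a$, and $\mathbb P(\ell_a\le0)=a$.*
2. *Each slope is a sum of two members of $\mathcal B$.*
3. *If $0<v_i<1$, then $\ell_{v_i}$ has slope in $\mathcal B$ and defines $S(\pi_i)$.*

*Consequently, $v=\sup\{a:\ell_a(X)>0\}$ is uniform on $(0,1)$, and $|\mu-g(v)|\le1/n$ almost surely.*

### 3.2 Geometry of noncrossing boundaries

Let $f_a$ be the density of $\ell_a(X)$ at zero, and put $k_a=f_a\ell_a$.

**Proposition 2** (Separation and slow turning). *For the chain of Proposition 1:*

*(a) If $a\le b$ and $0<h\le\bar a/4$, then*

$$\mathbb P(v>b,\ k_a\le h)\le\min\Big\{2h,\ 8h^2\Big(\frac1{|b-a|}+\frac1{\bar a}\Big)\Big\}.$$

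*The same bound holds for $\mathbb P(v\le b,\ k_a\ge-h)$ when $b\le a$.*

*(b) If $|a-b|\le\bar a/100$, then $f_a/6\le f_b\le6f_a$ and $f_a\|\ell_a-\ell_b\|\le C|a-b|/\bar a$.*

A slab of width $h$ has probability of order $h$. By part (a), a distant level set occupies only order $h^2$ of it. By part (b), an estimate of one boundary also locates its neighbors.

## 4 Estimation

Reserve one predictor $X_0$ and divide the remaining data into batches of size $N=\lfloor n/L^3\rfloor$.

In the low-rank case, let $M(x)$ be block diagonal with blocks

$$1,\qquad -1,\qquad \frac1{L^2\sqrt d}\begin{pmatrix}0&x-X_0\\(x-X_0)^T&0\end{pmatrix}.$$

For an affine $k$ with slope $B$, set $|k|_*=L^2\sqrt d\,\|B\|_{\rm nuc}+|k(X_0)|$. In the sparse case, $M(x)$ is diagonal with entries $\pm1$ and $\pm(x-X_0)_{jl}/L^2$, and $|k|_*=L^2\|B\|_1+|k(X_0)|$. In both cases,

$$\Big|\sum_tc_tk(x_t)\Big|\le|k|_*\Big\|\sum_tc_tM(x_t)\Big\|_{\rm op}.\tag{1}$$

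### 4.1 Forecasting from a list of directions

Let $\mathcal L\subset\mathcal B$ be a list of polynomially many matrices of unit Frobenius norm. Let $\mathcal G=(n^{-8}\mathbb Z\cap[-n,n])\cup\{\pm\infty\}$, and let $U$ be uniform on $[0,1]$. We use all weights

$$w(x,p)=\mathbb 1\{\|M(x)\|_{\rm op}\le1\}\,\mathbb 1\{\langle B,x-X_0\rangle\in I_1\}\,\mathbb P(p+U/n\in I_2),$$

where $B\in\mathcal L\cup\{0\}$ and $I_1,I_2$ are intervals with endpoints in $\mathcal G$. Let $\lambda$ range over $\{2^{-j}:1\le j\le\lceil\log_2n\rceil\}$.

**Algorithm 1: Calibrated forecasting**

**Input:** a list $\mathcal L$ and a new batch. Initialize every $A_{w,\lambda}=0$.

For $t=1,\dots,N$:

1. Define $H_t(x,p)=\sum_{w,\lambda}\lambda w(x,p)\operatorname{tr}(e^{A_{w,\lambda}}M(x))$.
2. Set $p_t(x)=0$ if $H_t(x,0)\le0$. Otherwise set $p_t(x)=1$ if $H_t(x,1)\ge0$. Otherwise use bisection to find $p_t(x)\in[0,1]$ with $|H_t(x,p_t(x))|\le1$.
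3. With $p=p_t(X_t)$, add $w(X_t,p)\{\lambda(y_t-p)M(X_t)-\lambda^2I\}$ to each $A_{w,\lambda}$.

**Output:** $\hat\mu=N^{-1}\sum_tp_t$.

### 4.2 Recovering directions from a forecast

Given a labeling $z(X)\in\{0,1\}$ and a convex set $R$, let $\operatorname{Hinge}(R)$ minimize, to accuracy $L^{-2}$,

$$\hat{\mathbb E}[(1-k)_+\mid R,z=1]+\hat{\mathbb E}[(1+k)_+\mid R,z=0]\quad\text{subject to }|k|_*\le\sqrt V/\varepsilon.$$

This is a convex program. Each empirical mean or quantile below uses a new batch. Parallel branches share batches, and a branch stops if it has no data in one class.

**Algorithm 2: Direction recovery**

**Input:** $\hat\mu$. For every $i$, and for both $z=\mathbb 1(\hat\mu>\pi_i)$ and its complement:

1. *Balance.* Start with $R_0=\mathbb R^{d_1\times d_2}$. For $j\le L$, compute $\hat k=\operatorname{Hinge}(R_j)$. Let $R_{j+1}$ be the part of $R_j$ where $\hat k$ is at least its empirical median on $R_j$.
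2. *Localize.* For each $R^*=R_j$, start with $T_0=R^*$. For $l\le L$, compute $\hat k_l=\operatorname{Hinge}(T_l)$ and set $T_{l+1}=R^*\cap\{|\hat k_l|\le t_l\}$. Here $t_l$ is the empirical $2^{-l-1}$-quantile of $|\hat k_l|$ on $R^*$.
3. *Project.* Project the slope of each $\hat k_l$ onto $\mathcal B$ in Frobenius norm. Normalize the result if it is nonzero, and add it to $\mathcal L$.

**Output:** $\mathcal L$.

**Algorithm 3: Nonparametric matrix regression**

Start from the empty list. Run Algorithm 1 followed by Algorithm 2, and repeat $\lceil L\rceil$ times. Return the last $\hat\mu$ and $\mathcal L$.

The procedure uses $O(L^2)$ batches, and each list has $O(nL^2)$ members. Training and evaluation take $\operatorname{poly}(n,D)$ arithmetic operations.

## 5 Statistical learning theory

We first measure the quality of a list.

**Definition 1.** A list is *$\Theta$-accurate* if there are numbers $e_i\ge\varepsilon$ with $n^{-1}\sum_ie_i\le\Theta$ and the following property. Whenever $e_i<\bar v_i$, some affine $\tilde k_i$, whose slope is a multiple of a member of the list, satisfies $\|\tilde k_i-k_{v_i}\|\le e_i/\bar v_i$.

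The empty list is $1$-accurate. The next two results hold with high probability under Assumptions 1 and 2, provided $\varepsilon\le L^{-C}$ for a large $C$.

**Proposition 3** (Directions improve forecasts). *Given a $\Theta$-accurate list, Algorithm 1 satisfies $\mathbb E|\hat\mu-\mu|\lesssim\sqrt{\varepsilon\Theta}$.*

**Proposition 4** (Forecasts improve directions). *Given $\hat\mu$, Algorithm 2 returns a $\Theta$-accurate list with $\Theta\lesssim\varepsilon+\mathbb E|\hat\mu-\mu|$.*

Iterating the two bounds gives the main result.

**Theorem 1** (Accuracy in polynomial time). *Under Assumptions 1 and 2, Algorithm 3 runs in polynomial time. With probability at least $1-1/n$,*

$$\mathbb E|\hat\mu(X)-\mu(X)|\le C_\kappa\log^C(nd_1d_2)\Big(\frac Vn\Big)^{1/3}.$$

Low-rank or sparse estimates of the level sets follow. Their errors are weighted by the probability of the smaller side.

**Corollary 1** (Structured level sets). *Under the same assumptions, one can compute in polynomial time halfspaces $\hat S_i$ with slopes in $\mathcal B$ such that, with probability at least $1-1/n$,*

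$$\frac1n\sum_i\bar v_i\,\mathbb P\big(\hat S_i\,\Delta\,S(\pi_i)\big)\lesssim(V/n)^{1/3}.$$

Unlimited computation improves Theorem 1 by at most logarithmic factors.

**Theorem 2** (Minimax lower bound). *Let $V\ge4$ and $n\ge CV\log n$. Then*

$$\inf_{\hat\mu}\ \sup\ \mathbb E|\hat\mu(X)-\mu(X)|\ge c\Big(\frac V{n\log n}\Big)^{1/3}.$$

*The supremum is over laws of $(X,y)$ with binary $y$ that satisfy Assumptions 1 and 2 with $\kappa=2$. The expectation includes the sample.*

Finally we remove Assumption 1. A statistical query with tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function of $(X,y)$, up to an adversarial error $\tau$.

**Theorem 3** (Hardness for arbitrary designs). *For every integer $m\ge1$ there is $\delta_m>0$ such that the following holds for large $d$. Consider any algorithm making at most $2^{c\sqrt d}$ statistical queries with tolerance $d^{-m}$. There is a law on $\mathbb R^{(d+1)\times(d+1)}\times\{0,1\}$, satisfying Assumption 2 with rank one, on which its $L_1$ error is at least $\delta_m$ with probability at least $1/2$.*

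## 6 Discussion

Under well-conditioned log-concave designs, regression with halfspace level sets is tractable at nearly the minimax rate. The algorithm depends on the fact that the boundaries do not cross, which is information that separate classification discards.

The results have limits. Theorem 2 treats the design as unknown, so it does not determine the best dependence on $V$ for one fixed design. Theorem 1 does not claim the faster rates that [15] obtains for piecewise constant functions. The polynomial and logarithmic factors are large, and we make no claim of practical speed.

For rank $r$ with support in an $s_1\times s_2$ submatrix, Theorem 1 gives $V=\min\{s_1s_2,\ r(d_1+d_2)\}$. This matches the complexity $r(s_1+s_2)$ of [15] when $r\asymp\min(s_1,s_2)$ or $s_1+s_2\asymp d$, but not in general. The same gap occurs for convex relaxations in linear models with simultaneous structure [19].

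# Appendix

## A Proofs

We may assume $\varepsilon\le L^{-C}$ for any fixed $C$, since otherwise Theorem 1 and Corollary 1 are trivial. We condition on the event for $X_0$ in Lemma 2. An affine function is *simple* if its slope is a sum of at most four members of $\mathcal B$. Lemmas 1–3 are in Appendix B.

### A.1 Proof of Proposition 1

Choose one defining function for each distinct $v_i\in(0,1)$. If there is none, use $X_{11}-\mathbb EX_{11}$. Let $\ell,\ell'$ be consecutive choices. The set $\mathcal X\cap\{\ell<0<\ell'\}$ is open and null, hence empty.

Separate the convex set $(\ell,\ell')(\mathcal X)$ from the corresponding open quadrant. This gives $\alpha\ell\ge\beta\ell'$ on $\mathcal X$, with $\alpha,\beta\ge0$ not both zero. Both functions take both signs, so $\alpha,\beta>0$. We can therefore rescale the chosen functions successively to be pointwise nonincreasing.

Interpolate linearly between them. Extend the path at its two ends by adding positive and negative constants. Every function on the path is nonconstant: an interpolant takes both signs, and the extensions keep their slope. Thus $\mathbb P(\ell\le0)$ varies continuously from $0$ to $1$ along the path. Select a member for each $a$, taking the original function at each $v_i$.

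Finally, $\{v>a\}=\{\ell_a>0\}$ up to a null set, and $g(v)=n^{-1}\sum_i\mathbb 1(\mu>\pi_i)$. □

### A.2 Proof of Proposition 2

By the reflection $\ell_a\mapsto-\ell_{1-a}$, assume $m=b-a\ge0$. Let $f$ be the density of $k_a$. By Lemma 1(iii), $2/3\le f\le2$ on $[-\bar a/4,\bar a/4]$.

*(a)* The bound $2h$ is immediate, and it implies the other bound if $h\ge m/4$. Suppose $h<m/4$.

Let $F$ be the subprobability density of $k_a$ on $\{\ell_b\le0\}$. It is log-concave, it equals $f$ on $(-\infty,0]$, and $\int_0^\infty F=m$. For $0\le t\le h$ we have $\int_t^\infty F\ge m/2$. Lemma 1(ii) then gives $(\log F)'\ge-4/m$ and $(\log f)'\le2/a$. Hence $F(t)/f(t)\ge1-t(4/m+2/a)$, and

$$\mathbb P(v>b,\ k_a\le h)=\int_0^h(f-F)\le h^2(4/m+2/a).$$

*(b)* Assume $m>0$, and put $t=\bar a/(8f_a)$. Since $\ell_b\le\ell_a$,

$$\mathbb P(0<\ell_b\le t)\ge\mathbb P(\ell_a\le t)-b\ge\bar a/12-m\ge\bar a/24.$$

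If $f_b<f_a/6$, the left side is at most $2f_bt<\bar a/24$, a contradiction. The reflected argument gives $f_a\ge f_b/6$.

Next let $\Delta=f_a(\ell_a-\ell_b)\ge0$, so that $\mathbb P(0<k_a\le\Delta)=m$. We claim that $\mathbb P(\Delta<3m)\ge\bar a/48$.

Otherwise, let $F$ be the subprobability density of $k_a$ on $\{\Delta\ge3m\}$. Since $\int(f-F)<\bar a/48$, we have $F\ge1/2$ somewhere in each of $[-\bar a/4,-\bar a/8]$ and $[\bar a/8,\bar a/4]$. By log-concavity, $F\ge1/2$ on $[0,3m]$. Then $m\ge\int_0^{3m}F\ge3m/2$, a contradiction.

The claim and Lemma 1(i) give $\|\Delta\|\le Cm/\bar a$. □

### A.3 Proof of Proposition 3

Let $\tilde p=p_T(X)+U/n$, with $T$ uniform on $\{1,\dots,N\}$ and $T,U,X$ independent. Put $\xi=g(v)-\tilde p$ and $\phi(q)=\sqrt{\varepsilon^3q}+\varepsilon^3$. By Jensen's inequality it suffices to bound $\mathbb E|\xi|$. We work on the event of Lemma 3. For any test $F=F(X,\tilde p)$,

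$$|\xi|\le\xi F+2(\xi F)_-+|\xi|\mathbb 1(|F|<1).\tag{2}$$

We choose different tests on different ranges of $\tilde p$.

Let $G$ be the continuous distribution function of $\tilde p$. Let $u(p)$ be $\min\{G(p),1-G(p)\}$ rounded down to a power of two. Then $\mathbb P(u(\tilde p)\le t)\le4t$. Values with $u<6400\varepsilon$ contribute $O(\varepsilon)$, and we discard them. There remain $O(L)$ values of $u$, each taken on at most two intervals of probability at most $u$.

Define $a(p)=\mathbb P(g(v)\le p)$. This function is nondecreasing and takes at most $n+1$ values. Almost surely, $g(v)>p$ exactly when $v>a(p)$. Call $p$ *regular* if $u(p)/40\le a(p)\le1-u(p)/40$, and *extreme* otherwise.

**Step 1: extreme forecasts.** By symmetry, consider an interval $I$ on which $u$ is constant and $a(p)>1-u/40$. Put

$$a_1=1-u/10,\qquad a_2=1-u/20,\qquad a_3=1-u/40.$$

Then $g(a_3)\le p$ on $I$. We first show that

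$$\Gamma:=\sup_{p\in I}\{p-g(a_1)\}\lesssim(\varepsilon/u)^{3/2}.\tag{3}$$

Fix $p\in I$ with $p>g(a_1)$. Choose an interval $I'\subset[p,\infty)$ with $\mathbb P(\tilde p\in I')=u$. Let $\psi=\mathbb 1(\tilde p\in I')/(\tilde p-g(a_1))$ and $k=k_{a_1}$. Monotonicity of $g$ gives

$$\xi\psi k\ge\mathbb 1(\tilde p\in I')k_--k_+.$$

By Lemma 1(iii), $\mathbb Ek_+\le(u/10)^2$ and $\mathbb P(k>-u/10)\le3u/10$. Therefore $\mathbb E\xi\psi k\ge6(u/10)^2$. Lemma 3 shows that the same expectation is $\lesssim\phi(u)/(p-g(a_1))$. This proves (3).

On $\{\tilde p\in I\}$, use (2) with $F=k_{a_2}/h$ and $h=\sqrt{\varepsilon u}\le\bar a_2/4$.

- By Lemma 3, the first term has expectation $\lesssim\phi(u)/h\lesssim\varepsilon$.
- We can have $\xi F<0$ only if $v>a_2$, and there $\xi\ge-\Gamma$. The second term contributes at most $2\Gamma u^2/h\lesssim\varepsilon$.
- On $\{a_1<v\le a_3\}$ we have $|\xi|\le\Gamma$, so the third term contributes at most $4h\Gamma\lesssim\varepsilon$. Off this event, Proposition 2(a) bounds it by $Ch^2/u=C\varepsilon$.

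There are $O(L)$ such intervals, so extreme forecasts contribute $\lesssim\varepsilon$.

**Step 2: tests for regular forecasts.** Define the $1$-Lipschitz function

$$m(a)=\min\Big\{\bar a,\ \min_i(e_i+|a-v_i|)\Big\}.$$

It is at least $\varepsilon$ on $[\varepsilon,1-\varepsilon]$. Cover this range by consecutive blocks $J=[a_J,a_J+m_J/100)$, where $m_J=m(a_J)$. For $a\in J$, put

$$h_J=\sqrt{\varepsilon m_J}/100,\qquad F_a=f_{a_J}\ell_a/h_J.$$

We choose a center $\tilde F_J$ for each block. If $m_J\ge\bar a_J/100$, take $\tilde F_J=0$. Otherwise $m_J=e_i+|a_J-v_i|$ for some $i$ with $e_i<\bar v_i$, and we take $\tilde F_J=f_{a_J}\tilde k_i/(f_{v_i}h_J)$.

Apply Proposition 2(b), together with Lemma 1(iii) in the first case and Definition 1 in the second. Both $\sup_{a\in J}\|F_a-\tilde F_J\|$ and the total variation of $a\mapsto F_a$ in $\|\cdot\|$ are then at most some $\rho_J$ with

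$$1\le\rho_J\lesssim\frac{\sqrt{m_J/\varepsilon}}{\bar a_J}.$$

When $\tilde p$ is regular and $a(\tilde p)\in J$, use

$$F=\begin{cases}F_{a(\tilde p)},&|\tilde F_J|\le L\rho_J,\\ \operatorname{sign}\tilde F_J,&\text{otherwise.}\end{cases}$$

Outside a negligible event, $|F_a-\tilde F_J|\le L\rho_J$ for all blocks and all values $a=a(p)$ in them. There $F$ has the sign of $\ell_{a(\tilde p)}$, so $\xi F\ge0$. Also $|F|=1$ wherever its sign is wrong. The second term of (2) therefore contributes at most $1/n$.

**Step 3: the first term of (2).** Write

$$F=(F_{a(\tilde p)}-\tilde F_J)\mathbb 1(|\tilde F_J|\le L\rho_J)+\chi(\tilde F_J),$$

where the scalar function $\chi$ has supremum and variation $O(L\rho_J)$. The regular forecasts assigned to $J$ form $O(L)$ intervals, of total probability $Q_J$ say. By Lemma 3 they contribute $\lesssim\rho_J\phi(Q_J)$.

Group the blocks by $\bar a_J\in[\alpha,2\alpha)$, with $\alpha$ dyadic. Within one group $\sum m_J\le C\alpha$. Hence $\sum\rho_J^2\lesssim1/(\varepsilon\alpha)$ and $\sum\rho_J\lesssim1/\varepsilon$. Regularity forces $u\le C\alpha$, so $\sum Q_J\le C\alpha$. By Cauchy–Schwarz,

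$$\sum\rho_J\phi(Q_J)\lesssim\sqrt{\varepsilon^3\cdot\frac1{\varepsilon\alpha}\cdot\alpha}+\varepsilon^2\le2\varepsilon.$$

There are $O(L)$ groups.

**Step 4: the third term of (2).** Counting the levels between $g(v)$ and $\tilde p$ gives

$$|\xi|\le\frac3n+\frac1n\#\{i:\ a(\tilde p)\le v_i<v\ \text{ or }\ v\le v_i\le a(\tilde p)\}.$$

Fix $i$ and consider the first alternative; the second is symmetric. Suppose $a(\tilde p)\in J$ and $|F|<1$. Put $b_J=\min(\sup J,v_i)$. Since $\ell_{b_J}\le\ell_{a(\tilde p)}$, we have $k_{b_J}\le6h_J$. By Proposition 2(a), the probability of this case is at most

$$C\min\Big\{h_J,\ \frac{\varepsilon m_J}{v_i-b_J}+\frac{\varepsilon m_J}{\bar a_J}\Big\}.$$

If $v_i-b_J\le m_J/2$, the Lipschitz property gives $m_J\asymp m(v_i)\le e_i$. There are $O(1)$ such blocks, and they contribute $O(\sqrt{\varepsilon e_i})$. The other blocks contribute at most

$$C\varepsilon\int_0^1\Big(\frac1{\max(|a-v_i|,\varepsilon)}+\frac1{\max(\bar a,\varepsilon)}\Big)da\lesssim\varepsilon.$$

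Averaging over $i$ and applying Jensen's inequality gives $\lesssim\sqrt{\varepsilon\Theta}$. Since $\Theta\ge\varepsilon/2$, this also absorbs Steps 1–3. □

### A.4 Proof of Proposition 4

Let $\eta_i=\mathbb P\{\mathbb 1(\hat\mu>\pi_i)\ne\mathbb 1(\mu>\pi_i)\}$. Then $n^{-1}\sum_i\eta_i\le\mathbb E|\hat\mu-\mu|+1/n$. We verify Definition 1 with $e_i=L^{C_2}(\eta_i+\varepsilon)$, where $C_2\gg C_1\gg1$.

Fix $i$ with $e_i<\bar v_i$. Write $\eta=\eta_i+\varepsilon$, $\bar v=\bar v_i$, $\ell=k_{v_i}$ and $\gamma=L^{-2}$. Both labelings are tried, so we may assume $\mathbb P(\ell>0)=\bar v$.

**Step 1: one hinge problem.** Suppose $R$ is convex and both $R^\pm=R\cap\{\pm\ell>0\}$ have probability at least $L^{C_1}\eta$. We claim that, with high probability, $\hat k=\operatorname{Hinge}(R)$ satisfies

$$\mathbb P(\hat k\le0\mid R^+)+\mathbb P(\hat k\ge0\mid R^-)\le C\gamma.\tag{4}$$

By symmetry suppose $\mathbb P(R^+)\le\mathbb P(R^-)$. Consider $k^\circ=1+\ell/(\gamma\|\ell\|_R)$. Lemmas 1(i) and 2 give $|k^\circ|_*\lesssim\sqrt V/\mathbb P(R)$, so $k^\circ$ is feasible for large $C_1$.

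With the true labels, its loss vanishes on $R^+$. On $R^-$ its loss is at most $2\cdot\mathbb 1(|\ell|\le2\gamma\|\ell\|_R)$, which has conditional mean $O(\gamma)$. By the exponential tail of $\ell$ on $R$, mislabeled points add $\lesssim\eta/\mathbb P(R^+)$. The population objective at $k^\circ$ is thus $O(\gamma)$.

Condition on $\|M(X)\|_{\rm op}\le1$, which changes probabilities negligibly. Each class has $N'\ge cNL^{C_1}\varepsilon$ sample points. By (1), symmetrization, contraction, the matrix Khintchine inequality and bounded differences, the empirical objective is uniformly within

$$C\frac{\sqrt V}\varepsilon\sqrt{\frac L{N'}}\le CL^{2-C_1/2}\le\gamma$$

of the population objective. Here we used $n\varepsilon^3=V$. The hinge loss dominates misclassification, and restoring the true labels costs $O(\eta/\mathbb P(R^+))$. This proves (4).

**Step 2: balancing.** Suppose $\mathbb P(\ell>0\mid R_j)<1/4$. By (4), $\mathbb P(\hat k\ge0\mid R_j)\le1/4+C\gamma$, so the empirical median is negative. Thus $R_{j+1}$ retains a fraction $1/2\pm0.01$ of $R_j$, and a fraction at least $1-C\gamma$ of $R_j^+$.

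Since $(1-C\gamma)^L\ge1/2$, Step 1 remains applicable. Within $L$ rounds we reach a convex $R^*$ with

$$\mathbb P(R^*)\ge\bar v/2,\qquad \mathbb P(\ell>0\mid R^*)\in[1/4,3/4].$$

**Step 3: localization.** Let $Q$ be the law of $X$ given $R^*$, and let $z_1=\ell/\operatorname{sd}_Q(\ell)$. Put $q=2^{-l}$. We prove the following by induction, as long as $q\bar v\ge L^{C_1+1}\eta$.

- $(\mathrm A_l)$: $Q(T_l)\le2q$, and $T_l$ contains $R^*\cap\{|z_1|\le q/5\}$ up to a negligible set.
- $(\mathrm B_l)$: $\|\lambda\hat k_l-z_1\|_{R^*}\le C\gamma q$ for some $\lambda>0$.

Statement $(\mathrm A_0)$ is trivial. Assume $(\mathrm A_l)$. Choose a centered affine $z_2$, of unit variance and uncorrelated with $z_1$ under $Q$, such that $\hat k_l$ is affine in $(z_1,z_2)$. By Lemma 1(iv), the density of $(z_1,z_2)$ is at least $c$ on a rectangle $[-cq,cq]\times[z_0-c,z_0+c]$ with $|z_0|\le C$.

In particular, Step 1 applies to $T_l$. It shows that $\hat k_l$ and $z_1$ have different signs on an $O(\gamma)$ fraction of the rectangle. Write $\hat k_l=\alpha z_1+\beta(z_2-z_0)+\beta_0$. If $\alpha\le0$, the fraction is at least $1/2$. If $\alpha>0$, it is at least $c\min\{1,(|\beta|+|\beta_0|)/(\alpha q)\}$. Hence $\alpha>0$ and $|\beta|+|\beta_0|\le C\gamma\alpha q$. This is $(\mathrm B_l)$ with $\lambda=1/\alpha$.

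By $(\mathrm B_l)$, we have $|\lambda\hat k_l-z_1|\le Cq/L$ outside a negligible set. The empirical quantile gives $Q(T_{l+1})\in[q/4,q]$. Since $z_1$ has density at most one, $\lambda t_l\ge q/9$. Therefore $T_{l+1}$ contains $R^*\cap\{|z_1|\le q/10\}$ up to a negligible set. This is $(\mathrm A_{l+1})$.

**Step 4: projection.** By Lemma 1(iii), $\ell\le L\bar v$ outside a negligible set. Hence $Q(|\ell|\le L\bar v)\ge1/5$, and Lemma 1(i) gives $\operatorname{sd}_Q(\ell)\lesssim\bar v$.

At the last admissible $l$ we have $q\lesssim\eta/\bar v$. For some $\lambda'>0$ it follows that $\|\lambda'\hat k_l-\ell\|_{R^*}\lesssim\eta$. Lemma 1(i) then gives $\|\lambda'\hat k_l-\ell\|\lesssim\eta/\bar v$.

By Assumption 1, the slopes differ by $\lesssim\eta/\bar v$ in Frobenius norm. The slope of $\ell$ lies in $\mathcal B$, so projection onto $\mathcal B$ at most doubles this distance. Choose the intercept to match $\mathbb E\ell$. The resulting $\tilde k_i$ satisfies Definition 1 when $C_2$ is large. □

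### A.5 Proofs of Theorem 1 and Corollary 1

Propositions 3 and 4 give accuracies $\Theta_0=1$ and $\Theta_{j+1}\le L^C\sqrt{\varepsilon\Theta_j}$. By induction, $\Theta_j\le L^{2C}\varepsilon^{1-2^{-j}}$. The last two lists therefore have accuracy $\lesssim\varepsilon$, and Proposition 3 gives the error bound. A union bound over polynomially many negligible events gives the probability. This proves Theorem 1.

For the corollary, consider the sets $\{\pm\langle B,X-X_0\rangle>b\}$ with $B\in\mathcal L\cup\{0\}$ and $b\in\mathcal G$. Let $\hat S_i$ be the one that agrees best with $\{\hat\mu>\pi_i\}$ on a new batch.

Some candidate has error $\lesssim e_i/\bar v_i$. Indeed, if $Le_i/\bar v_i\le\bar v_i/4$, then $\tilde k_i$ has the sign of $k_{v_i}$ outside $\{|k_{v_i}|\le Le_i/\bar v_i\}$ and a negligible set. Rounding its threshold costs at most $1/n$. Otherwise the empty set or the whole space has error $\bar v_i\lesssim e_i/\bar v_i$.

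By Hoeffding's inequality, selection adds at most $2\eta_i+C\sqrt{L/N}\lesssim e_i$. Multiply by $\bar v_i$ and average over $i$. □

### A.6 Proof of Theorem 2

Choose $V'\in[V/2,V]$ entries such that every matrix supported on them lies in $\mathcal B$. In the low-rank case take $r$ full rows or columns. Let $X$ be standard Gaussian. Write $t$ for one chosen entry and $z\in\mathbb R^{V'-1}$ for the others. For large constants $C_3,C_4$, set

$$A=C_3\sqrt{\log n},\qquad H=\big\lceil(C_4n/(AV'))^{1/3}\big\rceil,\qquad\theta=1/(HA).$$

Let $\mathcal P$ be a $\theta/4$-separated set of at least $4^{V'-1}$ points in the ball of radius $\theta$. For $\beta\in\mathcal P^H$, define

$$\mu_\beta(X)=\frac14+\frac1{2H}\sum_{j=1}^H\mathbb 1\Big\{t>\frac jH+\operatorname{clip}\langle\beta_j,z\rangle\Big\},$$

where clipping is to $[-1/(3H),1/(3H)]$. Let $y$ be Bernoulli with this mean.

The symmetric convex set $\mathcal X_\beta=\{\max_j|\langle\beta_j,z\rangle|<1/(3H)\}$ has probability at least $1-n^{-4}$. Conditioned on it, the Gaussian satisfies Assumption 1 with $\kappa=2$, and $\mu_\beta$ satisfies Assumption 2. Conditioning changes the risk of a $[0,1]$-valued estimator by $O(n^{-3})$. We may therefore bound the risk under the unconditioned Gaussian.

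On the strip $|t-j/H|<1/(2H)$, the function $\mu_\beta$ depends only on $\beta_j$. Changing $\beta_j$ alters it by $1/(2H)$ on a subset of this strip of probability $\asymp\theta$, and nowhere else. The Kullback–Leibler divergence between the two sample laws is at most

$$Cn\theta/H^2\le\tfrac14(V'-1)\log4.$$

Put the uniform prior on $\mathcal P^H$ and fix the other coordinates of $\beta$. Fano's inequality gives expected loss at least $c\theta/H$ on strip $j$. Summing over the strips gives $c\theta\asymp(V/(n\log n))^{1/3}$. □

### A.7 Proof of Theorem 3

We use the hidden-direction method of [8], the correlation argument of [10], and a polynomial lifting as in [6].

Put $K=13m$ and $\sigma=d^{-K/12}$. The Gauss–Hermite rule with $2K+1$ nodes defines a symmetric variable $W$. It matches the first $K$ Gaussian moments and has an atom of mass $\omega>0$ at zero. Let $\nu$ be the law of $\sqrt{1-\sigma^2}\,W+\sigma Z$, with $Z$ standard normal. Let $\psi(t)=\operatorname{sign}(t)\mathbb 1(|t|<\sigma)$. Then $\nu$ matches the same moments, $\mathbb E_\nu\psi=0$, and $\mathbb E_\nu\psi^2\ge\omega/2$.

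For a unit vector $w$, let $x\in\mathbb R^d$ have $t=\langle w,x\rangle\sim\nu$ and an independent standard Gaussian component orthogonal to $w$. Set $X=(x,1)(x,1)^T$ and $\mu=(1+\psi(t))/2$. The level sets are $\{t(\sigma-t)>0\}$ and $\{t(\sigma+t)>0\}$, up to null sets. A product of two affine functions of $x$ is a rank-one linear function of $X$, so Assumption 2 holds.

Call this law $P_w$. Let $P_0$ have Gaussian $x$ and an independent fair label, and put $F_w=dP_w/dP_0-1$. With orthonormal Hermite polynomials $h_j$,

$$\mathbb E_0F_wF_{w'}=\sum_{j\ge1}\langle w,w'\rangle^j\big\{(\mathbb E_\nu h_j)^2+(\mathbb E_\nu\psi h_j)^2\big\}.$$

For $j\le K$, the first coefficient vanishes and $|\mathbb E_\nu\psi h_j|=|\mathbb E_\nu\psi(h_j-h_j(0))|\le C_m\sigma$. Direct Gaussian integration gives $\mathbb E_0F_w^2\le C_m/\sigma$.

Choose $2^{c'\sqrt d}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. With $\tau=d^{-m}$, their correlations are at most $C_md^{-K/6}\le\tau^2/2$ in absolute value.

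Suppose a query has mean more than $\tau$ away from its $P_0$-mean under $J$ of these laws. Cauchy–Schwarz gives $J^2\tau^2\le JC_m/\sigma+J^2\tau^2/2$. Thus $J$ is at most polynomial in $d$.

Answer by the $P_0$-mean whenever that is valid. Let $\hat\mu\in[0,1]$ be the output when all answers are $P_0$-means, and append the query $(2y-1)(2\hat\mu-1)$. If $c<c'$, then for all but an $o(1)$ fraction of the vectors $w$, all these answers are valid. For such $w$,

$$\tau\ge\mathbb E_w\psi(2\hat\mu-1)\ge\omega/2-2\mathbb E_w|\hat\mu-\mu|.$$

Take $\delta_m=\omega/5$ and average over the algorithm's randomness. □

## B Auxiliary lemmas

**Lemma 1** (Log-concave laws). *Let $X$ have a log-concave density, and let $k$ be affine.*

*(i) Marginals and restrictions to convex sets are log-concave. A log-concave variable of variance one has density at most one. Moreover,*

$$\mathbb P(|k|>t\|k\|)\le Ce^{-ct},\qquad\mathbb P(|k|<t\|k\|)\le Ct,\qquad\|k\|\le C\|k\|_R/\mathbb P(R).$$

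*(ii) Inside the support of an integrable log-concave function $F$ on $\mathbb R$, the one-sided derivatives satisfy*

$$-F(t)\Big/\int_t^\infty F\ \le\ (\log F)'(t)\ \le\ F(t)\Big/\int_{-\infty}^tF.$$

*(iii) Suppose $k$ has density one at zero and $\mathbb P(k\le0)=a\in(0,1)$. Then its density lies in $[2/3,2]$ on $[-\bar a/4,\bar a/4]$, and $\|k\|\le C\log(2/\bar a)$. For all real $t$, $\mathbb P(k>t)\le(1-a)e^{-t/(1-a)}$.*

*(iv) Let $(z_1,z_2)$ be log-concave with identity covariance, $\mathbb Ez_2=0$ and $\mathbb P(z_1>0)\in[1/4,3/4]$. Its density is at least $c$ on some square $[-c,c]\times[z_0-c,z_0+c]$ with $|z_0|\le C$.*

*Proof.* Part (i) is standard [4, 16]. Its last inequality follows from the second with $t=c\,\mathbb P(R)$. For (ii), bound $\log F$ by a tangent line and integrate.

For (iii), let $f$ be the density. By (ii), $|(1/f)'|\le2/\bar a$ while both tails have mass at least $\bar a/2$. Starting from zero, this keeps $1/f$ in $[1/2,3/2]$, and both tails at least $\bar a/2$, for $|t|\le\bar a/4$. By (i), the standard deviation is at most one and the mean is $O(\log(2/\bar a))$. The last claim is the tangent bound at zero for the log-concave survival function.

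For (iv), the mean has bounded norm, and the density is at least $c$ on a disc of radius $c$ around it [16, Theorem 5.14]. Each set $\{\pm z_1>1/8\}$ has mass at least $1/8$. It therefore contains a point of bounded norm with density at least $c$. The density is at least $c$ on the convex hull of the disc and these two points, and this hull contains the required square. □

**Lemma 2** (Features). *Under Assumption 1, the following hold with high probability over $X_0$. The event $\|M(X)\|_{\rm op}>1$ is negligible, and $|k|_*\lesssim\sqrt V\|k\|$ for every simple $k$.*

*Proof.* Let $Z\in\mathbb R^D$ be isotropic log-concave and $Z'$ standard Gaussian. For every norm $|\cdot|$, we have $\mathbb E|Z|\le C\log D\,\mathbb E|Z'|$. This is the Eldan–Lehec inequality with Klartag's bound on the KLS constant; see [3, Theorem 1.5 and (10)].

Assumption 1 and Borell's exponential tail bound for norms then give $\|X-\mathbb EX\|_{\rm op}\le L^2\sqrt d/2$ with high probability. Lemma 1(i) gives the entrywise bound $L^2/2$. Applying these to $X$ and $X_0$ proves the first claim.

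A simple $k$ has $\|B\|_{\rm nuc}\le2\sqrt r\|B\|_F$, or $\|B\|_1\le2\sqrt s\|B\|_F$ in the sparse case. Also $\|B\|_F\le\sqrt\kappa\|k\|$ and $|k(X_0)|\le\|k\|+|\langle B,X_0-\mathbb EX\rangle|$. The second claim follows. □

**Lemma 3** (Calibration). *Let $\tilde p,\xi,\phi$ be as in Section A.3. With high probability,*

$$\big|\mathbb E\,\xi\,k(X)\,\mathbb 1\{\langle B,X\rangle\in I_1,\ \tilde p\in I_2\}\big|\lesssim\|k\|\,\phi\big(\mathbb P(\tilde p\in I_2)\big)\tag{5}$$

*for all simple $k$, all $B\in\mathcal L\cup\{0\}$, and all intervals $I_1,I_2$. Two extensions also hold.*

- *One may insert a function of $\tilde p$ or of $\langle B,X\rangle$, multiplying the bound by its supremum plus its variation.*
- *One may let $k$ be a step function of $\tilde p$ with simple values and jumps, replacing $\|k\|$ by its largest norm plus the sum of the norms of its jumps.*

*Proof.* Let $\Phi_t=\sum_{w,\lambda}\operatorname{tr}e^{A_{w,\lambda}}$ after step $t$. Write $w_t=w(X_t,p_t(X_t))$ and $Z_t=(y_t-p_t(X_t))w_tM(X_t)$, so that $Z_t^2\preceq w_tI$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$,

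$$\exp(\lambda Z_t-\lambda^2w_tI)\preceq I+\lambda Z_t.$$

The Golden–Thompson inequality and the choice of $p_t$ give

$$\Phi_t-\Phi_{t-1}\le(y_t-p_t(X_t))H_t(X_t,p_t(X_t))\le1.$$

Thus $\Phi_t\le\operatorname{poly}(nD)$ throughout. Since $H_t(x,\cdot)$ is $n\Phi_{t-1}$-Lipschitz, bisection takes $O(L)$ steps.

The spectrum of $\sum Z_t$ is symmetric, so $\|\sum Z_t\|_{\rm op}\le L/\lambda+\lambda\sum w_t$. Optimizing over $\lambda$ gives

$$\Big\|\sum Z_t\Big\|_{\rm op}\le C\Big(\sqrt{L\textstyle\sum w_t}+L\Big).$$

We next use the matrix Freedman inequality [20]. It concerns symmetric $m\times m$ martingale differences of norm at most $2$. The probability that their sum has norm at least $x$, while their predictable variation has norm at most $\sigma^2$, is at most $2m\exp\{-x^2/(2\sigma^2+4x/3)\}$.

Let $q_w=N^{-1}\sum\mathbb E_{t-1}w_t$. Apply this inequality to $Z_t-\mathbb E_{t-1}Z_t$ and to $w_t-\mathbb E_{t-1}w_t$. Both predictable variations are at most $Nq_w$. A union bound over $w$ and dyadic $\sigma^2$ yields

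$$\Big\|\frac1N\sum\mathbb E_{t-1}Z_t\Big\|_{\rm op}\lesssim\sqrt{q_w/n}+1/n.$$

By (1) and Lemma 2, $|\mathbb E(\mu-p_T)\,w(X,p_T)\,k|\lesssim\|k\|\phi(q_w)$ for all simple $k$.

Replacing $\mu-p_T$ by $\xi$ costs at most $2\|k\|/n\le2\varepsilon^3\|k\|$. The density of $\tilde p$ is at most $n$. For $B\in\mathcal L$, the variable $\langle B,X-X_0\rangle$ has density at most $\sqrt\kappa$ and lies in $[-n,n]$ with high probability. Rounding the endpoints and removing the truncation therefore change the event by probability at most $n^{-6}$. By Cauchy–Schwarz this costs at most $Cn^{-3}\|k\|$, which proves (5).

Both extensions follow from (5) by summation by parts. □
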